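# Sharp ergodic bounds for a parallel descent-like prediction-correction method with three blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Liu proved an ergodic $O(1/t)$ rate for a parallel descent-like prediction-correction method (PDPCM) for monotone variational inequalities with three blocks. We study how far this result can be improved. Let $\sigma$ be the norm of the scaled coupling matrix. The method converges for all data exactly when $\delta=2-\sigma>0$, and the standard analysis bounds the gap by $O(1/(\delta t))$. For block diagonal correction matrices that are scalar on the multiplier, we prove the bound $O(1/(\sqrt\delta\,t))$, and we show that a fixed lower cutoff on the step size removes $\delta$ altogether. Without the cutoff, no correction matrix of bounded condition number gives a constant of smaller order than $\delta^{-1/2}$, and the back substitution matrix gives the order $\delta^{-1}$. Finally, the step sizes are needed as averaging weights. For a parameter choice allowed by Sun and Liu and any relaxation factor in $[1,2)$, every average with convex weights fixed in advance has worst-case gap $\Omega(1/\sqrt t)$.

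**Keywords:** variational inequality problems, prediction-correction method, ergodic convergence rate, lower bounds.

## 1. Introduction

Let $X,Y,Z$ be nonempty closed convex sets in Euclidean spaces, and let $f,g,h$ be continuous monotone mappings on these spaces. The three blocks are coupled by the constraint $Ax+By+Cz=b\in\mathbb R^m$. With a multiplier $\lambda$, the problem VI$(W,Q)$ asks for $w^*\in W:=X\times Y\times Z\times\mathbb R^m$ such that

$$(w-w^*)^TQ(w^*)\ge0,\quad\forall w\in W,\qquad w=\begin{pmatrix}x\\y\\z\\\lambda\end{pmatrix},\quad Q(w)=\begin{pmatrix}f(x)-A^T\lambda\\g(y)-B^T\lambda\\h(z)-C^T\lambda\\Ax+By+Cz-b\end{pmatrix}.$$

Building on [6, 13], Sun and Liu [16] proposed the PDPCM for this problem. Given $\beta,r_1,r_2,r_3>0$, its prediction step finds $\tilde x^k\in X$ with

$$(x'-\tilde x^k)^T\{f(\tilde x^k)-A^T\lambda^k+r_1(\tilde x^k-x^k)\}\ge0,\quad\forall x'\in X.$$

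It finds $\tilde y^k,\tilde z^k$ in the same way, and sets $\tilde\lambda^k=\lambda^k-\beta(A\tilde x^k+B\tilde y^k+C\tilde z^k-b)$. The correction step is

$$w^{k+1}=w^k-\alpha_kH^{-1}P(w^k-\tilde w^k),\qquad \alpha_k=\gamma\,\frac{(w^k-\tilde w^k)^TP(w^k-\tilde w^k)}{\|H^{-1}P(w^k-\tilde w^k)\|_H^2},$$

where $\gamma\in(0,2)$, $H$ is any symmetric positive definite matrix, and

$$P=\begin{pmatrix}r_1I&0&0&A^T\\0&r_2I&0&B^T\\0&0&r_3I&C^T\\0&0&0&I/\beta\end{pmatrix}.$$

We write $M$ for the diagonal part of $P$. Under the condition

$$r_1\ge\sqrt3\,\beta\|A^TA\|,\quad r_2\ge\sqrt3\,\beta\|B^TB\|,\quad r_3\ge\sqrt3\,\beta\|C^TC\|,\tag{1}$$

they proved global convergence, and an $O(1/t)$ rate for the average

$$\bar w_t=\frac1{Y_t}\sum_{k<t}\alpha_k\tilde w^k,\qquad Y_t=\sum_{k<t}\alpha_k.\tag{2}$$

Their rate rests on the condition (1), a lower bound on each step size, and the weights in (2). To examine these, put

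$$K=\sqrt\beta\,\big[A/\sqrt{r_1},\ B/\sqrt{r_2},\ C/\sqrt{r_3}\big],\qquad\sigma=\|K\|,\qquad\delta=2-\sigma.$$

The condition $\delta>0$ says that $P+P^T$ is positive definite. Its sufficiency for convergence is known; see He and Yuan [8] and the frameworks in [5, 11]. It is also necessary, so $\sqrt3$ in (1) can be replaced by a number exactly when that number exceeds $3/4$ (Theorem 2).

Ergodic rates for computed step sizes are usually obtained by bounding each step from below [3, 9, 16]. A single step can be of order $\delta$, so this approach gives a gap of order $1/(\delta t)$. We know of no better bound in the literature. Our results are as follows, with constants that depend on $\gamma$ and on the condition number of $H$ relative to $M$.

- If $H$ is block diagonal and scalar on the multiplier, as $H=I$ and $H=M$ are, then the gap is $O(1/(1+\sqrt\delta\,t))$ (Theorem 3). For these $H$, a cutoff on the step size gives $O(1/t)$ uniformly in $\sigma\le2$ (Theorem 4).
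- For all $H$ and $\gamma$ and small $\delta$, the constant in the $O(1/t)$ rate of the PDPCM is at least of order $\delta^{-1/2}$. If $\gamma\ge1$, and $H=M$ or $m=1$, the lower bound $1/(1+\sqrt\delta\,t)$ holds for every $t$ (Theorem 5).
- For $H=PM^{-1}P^T$, which makes the correction a back substitution as in [7], the exact worst-case order for small $\delta$ is $1/(1+\delta t)$ (Theorem 6).
- If $H=M$, $\sigma<2$ and $\sigma^2\gamma(4-\gamma)>4$, then for suitable $A,B,C$ the best worst-case rate with convex weights fixed in advance is $\Theta(1/\sqrt t)$. Here the constants also depend on $\sigma$ (Theorem 7).

Known lower bounds address different questions. Ouyang and Xu [14] show that first-order methods cannot beat the order $1/t$ in high dimension, which does not determine the dependence on $\delta$. Chen et al. [4] obtain a $1/\sqrt t$ lower bound for the ergodic KKT residual of ADMM. Theorem 7 concerns the gap and the constraint violation, for which equal weights do give $O(1/t)$ in ADMM.

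Section 2 fixes notation, and Section 3 treats global convergence. Section 4 proves the upper bounds. Sections 5 and 6 contain the lower bounds, and Section 7 concludes.

## 2. Preliminaries

Write $u=(x,y,z)$, $F(u)=(f(x),g(y),h(z))$ and $U=X\times Y\times Z$. The substitution

$$w\to M^{1/2}w,\qquad Q\to M^{-1/2}Q(M^{-1/2}\,\cdot),\qquad H\to M^{-1/2}HM^{-1/2}$$

preserves the structure of the problem and the step sizes. Multiplying $H$ by a positive number changes neither the iterates nor $\bar w_t$. We therefore work with

$$M=I,\qquad P=\begin{pmatrix}I&K^T\\0&I\end{pmatrix},\qquad Q(w)=\begin{pmatrix}F(u)-K^T\lambda\\Ku-b\end{pmatrix},\qquad I\preceq H\preceq\kappa I.$$

Put $G=H^{-1}$. Then $\|Gv\|\le\|v\|_G\le\|v\|\le\sqrt\kappa\,\|v\|_G$, where $\|v\|_G^2=v^TGv$. The signs $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $\gamma$ and $\kappa$.

**Assumption**

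(A1) The mappings $f,g,h$ are continuous and monotone.

(A2) There is a solution $w^*$ with $\|w^0-w^*\|\le1$.

We use the accuracy measure of [16] in these variables:

$$\operatorname{Gap}(\bar w)=\sup\{(\bar w-w)^TQ(w):\ w\in W,\ \|w-\bar w\|\le1\},\qquad\bar w\in W.$$

Varying only the multiplier shows that

$$\operatorname{Gap}(\bar w)\ge\|K\bar u-b\|.\tag{3}$$

One of our examples needs a classical extension theorem.

**Theorem 1** (Kirszbraun [10]). A nonexpansive mapping from a subset of $\mathbb R^n$ into $\mathbb R^n$ has a nonexpansive extension to $\mathbb R^n$.

Suppose that a family of pairs $(u,p)$ satisfies

$$(u-u')^T(p-p')\ge\mu\|p-p'\|^2\tag{4}$$

for some $\mu>0$. Then $u\mapsto u-2\mu p$ is well defined and nonexpansive. If $T$ is its extension, then $(I-T)/(2\mu)$ is a Lipschitz monotone mapping whose graph contains the family.

## 3. Algorithm and global convergence

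Let $J$ be the resolvent of $F+N_U$, where $N_U$ is the normal cone. It is nonexpansive. In the normalized variables, one iteration from $w=(u,\lambda)$ reads as follows.

**Step 1 (Prediction).** Set $\tilde u=J(u+K^T\lambda)$ and $\tilde\lambda=\lambda-(K\tilde u-b)$. Put $e=w-\tilde w$ and

$$d=d(w)=Pe=\big(u+(K^TK-I)\tilde u-K^Tb,\ \ K\tilde u-b\big).\tag{5}$$

**Step 2 (Correction).** Stop if $d=0$. Otherwise set $w^+=w-\alpha Gd$, where

$$\alpha=\gamma\alpha^*,\qquad\alpha^*=\frac{\varphi}{\|d\|_G^2},\qquad\varphi=e^TPe=\|d\|^2-d_\lambda^TKd_u.\tag{6}$$

**Remark 1.** The zeros of $d$ are exactly the solutions. Statements about $t$ iterations refer to runs with $d^k\ne0$ for $k<t$.

**Lemma 1.** Let $\sigma\le2$.

(i) For all $w'\in W$, $(\tilde w-w')^TQ(w')\le(\tilde w-w')^Td$. In particular, $(\tilde w-w^*)^Td\ge0$.

(ii) The mapping $d$ is monotone and $10$-Lipschitz.

(iii) $\delta/2\le\alpha^*\le2\kappa$.

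**Proof.** Step 1 says that $(w'-\tilde w)^T(Q(\tilde w)-d)\ge0$ for all $w'\in W$, as in [16, Lemma 2]. Since $Q$ is monotone, (i) follows.

Adding this inequality for two points gives $(\tilde w_1-\tilde w_2)^T(d_1-d_2)\ge0$. Hence

$$(w_1-w_2)^T(d_1-d_2)\ge(e_1-e_2)^TP(e_1-e_2)\ge0.$$

The mapping $w\mapsto\tilde u$ is $\sqrt5$-Lipschitz, and $\|K^TK-I\|\le3$. By (5), the Lipschitz constant of $d$ is at most $1+\sqrt{13}\sqrt5<10$.

Finally, (6) gives $(\delta/2)\|d\|^2\le\varphi\le2\|d\|^2$, which implies (iii). ∎

**Lemma 2.** Let $\sigma\le2$, and let $w^{k+1}=w^k-\alpha_kGd^k$ with arbitrary $\alpha_k>0$. Put

$$S_t=\sum_{k<t}\alpha_k(2\alpha_k^*-\alpha_k)\|d^k\|_G^2.$$

Then $\|w^t-w^*\|_H^2+S_t\le\|w^0-w^*\|_H^2$. If $S_k\ge-1$ for all $k\le t$, then $\|\tilde w^k-w^*\|\lesssim1$ for $k\le t$, and

$$\operatorname{Gap}(\bar w_t)\lesssim\frac1{1+Y_t}.$$

**Proof.** Expanding $\|w^{k+1}-w'\|_H^2$ and summing over $k$, we obtain

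$$2\sum_{k<t}\alpha_k(\tilde w^k-w')^Td^k=\|w^0-w'\|_H^2-\|w^t-w'\|_H^2-S_t.\tag{7}$$

Taking $w'=w^*$ proves the first claim. Under the hypothesis on $S_k$, it bounds $\|w^k-w^*\|$. Lemma 1(ii) and $\|P^{-1}\|\le3$ then bound $\|d^k\|$ and $\|\tilde w^k-w^*\|$.

Let $w'\in W$ with $\|w'-\bar w_t\|\le1$. By Lemma 1(i), $2Y_t(\bar w_t-w')^TQ(w')$ is at most the left side of (7). That side is $\lesssim1$ by (7), and it is $\lesssim Y_t$ by the bounds just proved. ∎

For the PDPCM, every term of $S_t$ is nonnegative. Lemmas 1 and 2 thus give the standard estimate

$$\operatorname{Gap}(\bar w_t)\lesssim\frac1{1+\delta t}.\tag{8}$$

We shall use the *bilinear problem*, in which $F=0$, $b=0$ and $U$ is the whole space. Choose unit vectors with $K\hat u=\sigma\hat\lambda$ and $K^T\hat\lambda=\sigma\hat u$. Let $\Pi$ be the plane spanned by $(\hat u,0)$ and $(0,\hat\lambda)$. The mapping $d$ is linear and acts on $\Pi$ by the matrix

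$$D=\begin{pmatrix}\sigma^2&\sigma^3-\sigma\\\sigma&\sigma^2\end{pmatrix},\qquad\det D=\sigma^2.$$

Since $d=Q(\tilde w)$ and $Q$ is skew-symmetric, $\varphi=w^Td$. At the point of $\Pi$ with coordinates $(\xi_1,\xi_2)$, this is

$$\varphi=\sigma^2(\xi_1^2+\xi_2^2+\sigma\xi_1\xi_2).\tag{9}$$

**Theorem 2.** Fix $K$, $H$ and $\gamma$. The PDPCM converges to a solution, for every solvable problem satisfying (A1) and every starting point, if and only if $\sigma<2$.

**Proof.** Let $\sigma<2$. The first claim of Lemma 2 does not use (A2). It shows that the $H$-distance to each solution is nonincreasing and, with Lemma 1(iii), that $d^k\to0$. A cluster point is a zero of $d$, hence a solution, and so the whole sequence converges to it.

If $\sigma\ge2$, then (9) vanishes at some nonzero point of $\Pi$. There $d\ne0$ and $\alpha=0$, so the method stays forever at a point that is not a solution. ∎

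**Remark 2.** If $\sqrt3$ in (1) is replaced by $c$, then $\sigma^2\le3/c$, and equality is possible for $A=B=C$. The admissible constants are therefore exactly $c>3/4$.

## 4. Convergence rate of the PDPCM

In this section $\sigma\le2$, and $H$ has the form

$$H=\operatorname{diag}(H_1,\ h_0I_m),\qquad h_0>0.\tag{10}$$

This form is not affected by the normalization. Define

$$v(w)=-\big(\tfrac12K^T(Ku-b),\ Ku-b\big),\qquad\chi(w)=\ln\frac{\|v(w)\|_G^2}{\|d(w)\|_G^2}.$$

The step size can be small only when $v$ is close to $d$. In that case the correction increases $\|v\|_G$, while monotonicity prevents a first-order increase of $\|d\|_G$. The two vectors must then separate, so small steps cannot persist.

**Lemma 3.** There is $\eta\in(0,1)$, depending only on $\kappa$, with the following property. If $d(w)\ne0$, $\alpha^*\le\eta$, $0<\alpha\le\eta$ and $w^+=w-\alpha Gd$, then

$$|\chi(w)|\le16\sqrt{\alpha^*},\qquad\chi(w^+)-\chi(w)\ge\frac{\alpha}{32\kappa^2}.\tag{11}$$

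**Proof.** Put $s_1=e_u+\frac12K^Te_\lambda$ and $s_2=e_\lambda+\frac12Ke_u$. Then

$$\varphi-\|s_1\|^2=\|e_\lambda\|^2-\tfrac14\|K^Te_\lambda\|^2\ge0,$$

and likewise $\|s_2\|^2\le\varphi$. From $Ku-b=e_\lambda+Ke_u$ we get $d-v=(s_1+K^Ts_2,\ 2s_2)$. Therefore

$$\|d-v\|\le\sqrt{13\varphi}\le4\sqrt{\alpha^*}\,\|d\|_G.\tag{12}$$

For small $\eta$, this gives the first inequality in (11), and also $\|v\|_G^2\le2\|d\|^2$.

Let $a=H_1^{-1}d_u$. Then $v(w^+)=v+\alpha n$, where $n=(\frac12K^TKa,\ Ka)$ and $\|n\|\le3\|d\|$. For $\eta\le\frac12$ we have $\varphi\le\frac12\|d\|^2$, so (6) yields $\|d_u\|\ge\frac14\|d\|$. Using $K^Td_\lambda=2(d_u-s_1)$, we find

$$d^TGn=\tfrac12\|Ka\|^2+\frac2{h_0}(d_u-s_1)^TH_1^{-1}d_u\ge\Big(\frac1{8\kappa^2}-2\sqrt{\alpha^*}\Big)\|d\|^2.$$

By (12), for small $\eta$,

$$v^TGn\ge\Big(\frac1{8\kappa^2}-14\sqrt{\alpha^*}\Big)\|d\|^2\ge\frac{\|d\|^2}{16\kappa^2}.$$

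It follows that

$$\|v(w^+)\|_G^2\ge\|v\|_G^2+2\alpha v^TGn\ge\Big(1+\frac\alpha{16\kappa^2}\Big)\|v\|_G^2.\tag{13}$$

Let $d^+=d(w^+)$. Lemma 1(ii) gives $d^TG(d^+-d)\le0$ and $\|d^+-d\|_G\le10\alpha\|d\|_G$. Hence, for $\eta<1/10$,

$$0<\|d^+\|_G^2\le(1+100\alpha^2)\|d\|_G^2.\tag{14}$$

For small $\eta$, (13) and (14) imply the second inequality in (11). ∎

Call an index $k$ *short* if $\alpha_k^*\le\eta/2$, and *long* otherwise.

**Lemma 4.** Consider a run of consecutive short indices on which $\gamma\alpha_k^*\le\alpha_k\le\eta$. The sum of its step sizes is $\lesssim1$. If $\delta>0$, its length is $\lesssim\delta^{-1/2}$.

**Proof.** By (11), the numbers $\chi_k=\chi(w^k)$ lie in $[-16,16]$, and each step increases them by at least $\alpha_k/(32\kappa^2)$. This proves the first claim.

By (11) and Lemma 1(iii), $\chi_{k+1}-\chi_k\ge c(\delta+\chi_k^2)$ with $c\gtrsim1$. So at most $1+2/(c\sqrt\delta)$ indices of the run have $|\chi_k|\le\sqrt\delta$. For $j\ge0$, at most $2+2/(c\,2^j\sqrt\delta)$ indices have

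$$2^j\sqrt\delta<|\chi_k|\le2^{j+1}\sqrt\delta.$$

Only $j\le\log_2(16/\sqrt\delta)$ can occur. Summing these bounds proves the second claim. ∎

**Theorem 3.** Assume (A1), (A2), (10) and $\sigma<2$. For every $\gamma\in(0,2)$ and $t\ge1$, the PDPCM satisfies

$$\operatorname{Gap}(\bar w_t)\lesssim\frac1{1+\sqrt\delta\,t}.$$

**Proof.** By Lemma 4, there is an integer $\ell\lesssim\delta^{-1/2}$ such that any $\ell$ consecutive indices include a long one. Thus $Y_t\ge\frac12\gamma\eta\lfloor t/\ell\rfloor$, and Lemma 2 applies. ∎

The same lemmas show that the remaining dependence on $\delta$ comes from the step size rule.

**Theorem 4.** Assume (A1), (A2) and (10). There is $\tau>0$, depending only on $\gamma$ and $\kappa$, such that the rule $\alpha_k=\max\{\gamma\alpha_k^*,\tau\}$ gives $\operatorname{Gap}(\bar w_t)\lesssim1/t$ for all $\sigma\le2$, including $\sigma=2$.

**Proof.** Take $\tau\le\gamma\eta/2$. Then the steps at long indices are unchanged, and Lemma 4 applies to short ones. A long index $j$ contributes at least $\frac14\gamma(2-\gamma)\eta^2\|d^j\|_G^2$ to $S_t$. A short index $k$ contributes at least $-\tau\alpha_k\|d^k\|_G^2$.

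Split the short indices below $t$ into maximal runs. For a given run, let $j$ be the preceding long index, or $j=0$ if there is none. We always have $\alpha_k\le4\kappa$ and $\|d^{k+1}\|_G\le(1+10\alpha_k)\|d^k\|_G$. So Lemma 4 gives $\|d^k\|_G\lesssim\|d^j\|_G$ on the run. The run therefore contributes at least $-c\tau\|d^j\|_G^2$, where $c$ depends only on $\gamma$ and $\kappa$.

For small $\tau$, each long index compensates for the run that follows it. An initial run contributes at least $-1$, because $\|d^0\|\le10$. Hence $S_t\ge-1$ for all $t$, and Lemma 2 applies with $Y_t\ge\tau t$. ∎

## 5. Sharpness of the convergence rate

We return to the original step size rule and to general $H$. On the bilinear problem, the method reduces to a map of the circle that nearly has a fixed point. The passage time $\delta^{-1/2}$ near such a point is familiar from the intermittency of Pomeau and Manneville [15]. Our choice of an orbit that never jumps over this point follows the theory of rotation intervals; see [2]. No result of those papers is used in the proof.

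**Theorem 5.** There are $\delta_0,c>0$, depending only on $\gamma$ and $\kappa$, such that the following holds for the bilinear problem when $0<\delta\le\delta_0$.

(a) For any $H$ and $\gamma$, some starting point satisfying (A2) gives $\operatorname{Gap}(\bar w_t)\ge\frac12$ for all $1\le t\le c\,\delta^{-1/2}$.

(b) Let $\gamma\in[1,2)$. Suppose that $H\Pi=\Pi$, as for $H=M$, or that $m=1$. For every $t\ge1$, some starting point satisfying (A2) gives

$$\operatorname{Gap}(\bar w_t)\ge\frac c{1+\sqrt\delta\,t}.$$

If $\gamma>1$, one starting point serves for all $t$.

**Proof.** Since $Q$ is linear and skew-symmetric,

$$\operatorname{Gap}(\bar w_t)=\|Q(\bar w_t)\|=\frac1{Y_t}\Big\|\sum_{k<t}\alpha_kd^k\Big\|.\tag{15}$$

(a) Take $w^0=(\hat u,-\hat\lambda)/\sqrt2$. For small $\delta$ we have $\|d^0\|\ge1$, and (9) gives $\varphi(w^0)\le2\delta$. The quadratic form $\varphi$ satisfies $0\le\varphi(w)\le10\|w\|^2$. On the ball of radius $\sqrt\delta$ about $w^0$, it follows that $\varphi\le24\delta$ and $\|d-d^0\|\le10\sqrt\delta\le\frac12$.

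A step from this ball has length at most $\gamma\varphi/\|d\|_G\lesssim\delta$. So the iterates stay in the ball for $\gtrsim\delta^{-1/2}$ steps, and (15) gives the claim.

(b) *Reduction to the plane.* Start in $\Pi$. If $H\Pi=\Pi$, the iterates stay there. If $m=1$, the mapping $d$ vanishes on $\Pi^\perp=\ker K\times\{0\}$. In both cases $d^k=D\xi^k\in\Pi$, where $\xi^k$ is the orthogonal projection of $w^k$ onto $\Pi$.

Let $G_0$ be the compression of $G$ to $\Pi$. Put $\zeta_k=G_0^{-1/2}\xi^k$ and $L=G_0^{1/2}DG_0^{1/2}$. Then $\|L\|,\|L^{-1}\|\lesssim1$, and

$$\zeta_{k+1}=\zeta_k-\alpha_kL\zeta_k,\qquad\alpha_k=\gamma\,\frac{\zeta_k^TL\zeta_k}{|L\zeta_k|^2}.$$

We take $|\zeta_0|=1$, which ensures (A2).

Identify the plane with $\mathbb C$. Since $\zeta^TL\zeta>0$ for $\zeta=e^{i\psi}$, we can write

$$L\zeta=-i\,|L\zeta|\,e^{i\theta(\psi)}\zeta,\qquad0<\theta(\psi)<\pi,$$

with $\theta$ continuous and $\pi$-periodic. By (9), the symmetric part of $L$ has one eigenvalue $\lesssim\delta$ and one $\gtrsim1$. Let $\psi_*$ be the direction of an eigenvector for the smaller one. Then

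$$\sin^2(\psi-\psi_*)\lesssim\sin\theta(\psi)\lesssim\delta+\sin^2(\psi-\psi_*).\tag{16}$$

Orient the plane so that $\theta(\psi_*)\le\pi/2$. For small $\delta$, (16) and continuity give $\theta\lesssim\delta$ on the set

$$\mathcal I=[\psi_*,\psi_*+\sqrt\delta]+\pi\mathbb Z.$$

With $\theta_k=\theta(\arg\zeta_k)$, the iteration becomes

$$\zeta_{k+1}=\zeta_k\,e^{i\theta_k}\big(\cos\theta_k+i(\gamma-1)\sin\theta_k\big),\qquad\alpha_k\lesssim\theta_k.\tag{17}$$

For $\gamma>1$, put $\Delta=\theta+\arg(\cos\theta+i(\gamma-1)\sin\theta)$, with the argument in $(0,\pi)$. For $\gamma=1$, put $\Delta=\theta$. As long as the iterates are nonzero, their directions modulo $\pi$ follow the map $\Phi(\psi)=\psi+\Delta(\psi)$. The function $\Delta$ is continuous and $\pi$-periodic. It satisfies $\Delta\ge\theta$ everywhere, and $\Delta\le2\theta\le c_1\delta$ on $\mathcal I$, with $c_1\lesssim1$.

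*A slow orbit.* Choose $\psi_t$. For $k=t-1,\dots,0$, let $\psi_k$ be the largest solution of $\Phi(\psi)=\psi_{k+1}$. It exists because $\Delta$ is continuous and bounded.

By maximality, every $\psi\in(\psi_k,\psi_{k+1}]$ satisfies $\psi_{k+1}-\psi<\Delta(\psi)$. This interval therefore meets $\mathcal I$ in a set of measure at most $c_1\delta$. Each interval of length $\pi$ meets $\mathcal I$ in measure $\sqrt\delta$. Consequently

$$\Phi^k(\psi_0)-\psi_0\le\pi(1+c_1\sqrt\delta\,k),\qquad k\le t.\tag{18}$$

Starting from $\zeta_0=e^{i\psi_0}$, we obtain

$$Y_t\lesssim\sum_{k<t}\Delta(\psi_k)\lesssim1+\sqrt\delta\,t.$$

For $\gamma=1$, an iterate vanishes only if the preceding one is an eigenvector of $L$. As $L$ is not scalar for small $\delta$, there are at most two such directions. We choose $\psi_t$ outside their first $t$ images modulo $\pi$.

For $\gamma>1$, no iterate vanishes. The sets of $\psi_0\in[0,\pi]$ satisfying (18) are nonempty, compact and decreasing in $t$. A common point serves for all $t$.

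*The gap.* It remains to prove $\operatorname{Gap}(\bar w_t)\gtrsim1/(1+Y_t)$. Let $\bar\zeta=Y_t^{-1}\sum_{k<t}\alpha_k\zeta_k$. By (15),

$$\operatorname{Gap}(\bar w_t)\ge|L\bar\zeta|=|\zeta_0-\zeta_t|/Y_t.$$

Fix a small $c_0>0$. If $|\zeta_t|\le1-c_0$, the gap is at least $c_0/Y_t$. Otherwise we use the following consequence of (17):

$$|\zeta_{k+1}|^2=\big(1-\gamma(2-\gamma)\sin^2\theta_k\big)|\zeta_k|^2.$$

It gives $|\zeta_k|\ge1-c_0$ and $\sin^2\theta_k\lesssim c_0$ for all $k<t$. If $c_0$ is small enough, (16) places each $\zeta_k$ within angle $\pi/8$ of $\pm e^{i\psi_*}$. The sign cannot change, because $|\zeta_{k+1}/\zeta_k-1|=\gamma\sin\theta_k\le\frac12$. Hence $|\bar\zeta|\gtrsim1$, and the gap is $\gtrsim1$. ∎

Theorem 3 needs a restriction on $H$, even for well-conditioned $H$.

**Theorem 6.** Let $0<\delta\le\frac14$ and $H=PM^{-1}P^T$, whose condition number relative to $M$ is at most $81$. For every $\gamma\in(0,2)$, there is a linear problem satisfying (A1) and (A2) on which

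$$\operatorname{Gap}(\bar w_t)\ge\frac1{2(1+3\delta t)}\qquad\text{for all }t\ge1.$$

Thus (8) is sharp for this $H$.

**Proof.** The scale of $H$ is irrelevant, so we compute with $H=PP^T$. The bound on its condition number follows from $\|P\|,\|P^{-1}\|\le3$.

Let $U$ be the whole space, $b=0$ and $F(u)=\sigma(\sigma^2-2)u$. At the point $w=(-1,1+\sigma)$ of $\Pi$,

$$\tilde u=\frac{\sigma^2+\sigma-1}{\sigma^3-2\sigma+1}=\frac1{\sigma-1},\qquad e=\frac\sigma{\sigma-1}(-1,1).$$

It follows that

$$H^{-1}Pe=P^{-T}e=\frac\sigma{\sigma-1}\,w,\qquad\alpha^*=\frac{e^TPe}{\|e\|^2}=\frac\delta2.$$

Start from $w^0=w/4$. All step sizes are equal, and $w^k=q^kw^0$ with

$$q=1-\frac{\gamma\delta\sigma}{2(\sigma-1)}\in[1-3\delta,1).$$

Moreover $\hat\lambda^TK\tilde u^k\ge q^k/2$. By (3),

$$\operatorname{Gap}(\bar w_t)\ge\frac{1-q^t}{2t(1-q)}\ge\frac1{2(1+(1-q)t)}.\qquad∎$$

## 6. Convergence rate with prescribed weights

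For fixed $\sigma<2$, the step sizes lie between two positive constants. One might expect equal weights to work as well as those in (2). In the example below, a slow rotation sustains an oscillation of size $1/\sqrt t$. This oscillation cancels under the weights $\alpha_k$, but no weights fixed in advance cancel it for every initial phase.

**Theorem 7.** Let $A=B=C=[I_2\ \ 0]\in\mathbb R^{2\times6}$, $r_1=r_2=r_3$ and $H=M$. Assume that

$$\sigma<2,\qquad\sigma^2\gamma(4-\gamma)>4.\tag{19}$$

There are $c,c'>0$, depending only on $\sigma$ and $\gamma$, such that the following holds for every $t\ge1$.

(a) For any $a_0,\dots,a_{t-1}\ge0$ with sum $1$, there is a problem with Lipschitz mappings, satisfying (A1) and (A2), on which

$$\operatorname{Gap}\Big(\sum_{k<t}a_k\tilde w^k\Big)\ge\Big\|K\sum_{k<t}a_k\tilde u^k-b\Big\|\ge\frac c{\sqrt t}.$$

(b) For $a_k=1/t$, the gap is at most $c'/\sqrt t$ whenever (A1) and (A2) hold.

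**Proof.** For (b), Lemmas 1 and 2 bound the gap by a constant times $\frac1t\sum_{k<t}\|d^k\|$, and they give $\sum_k\|d^k\|^2\lesssim\delta^{-2}$. The Cauchy–Schwarz inequality yields the claim.

For (a), take $b=0$, whole spaces as constraint sets, and $f=g=h=F_0(\sqrt3\,\cdot)/\sqrt3$. If the three blocks start equal, they stay equal. Write $\sqrt3$ times their common value as $(x,q,s)\in\mathbb C^3$, and regard $\lambda$ as complex. All inner products are real. We choose

$$F_0(x,q,s)=(F_1(x,q),\ i\omega s),$$

with $F_1$ and $\omega>0$ to be specified. Step 1 becomes

$$F_1(\tilde x,\tilde q)=(x+\sigma\lambda-\tilde x,\ q-\tilde q),\qquad s-\tilde s=\ell_\omega s,\qquad\ell_\omega=\frac{i\omega}{1+i\omega}.\tag{20}$$

The constraint violation is $\sigma\tilde x$. The $(x,\lambda)$ part of $d$ is $d'=(x+(\sigma^2-1)\tilde x,\ \sigma\tilde x)$; let $\varphi'$ be its contribution to $\varphi$. The other parts of $d$ are $q-\tilde q$ and $s-\tilde s$. A number $\alpha<\gamma$ is the step size of the method exactly when

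$$|q-\tilde q|^2+|s-\tilde s|^2=\frac{\alpha\|d'\|^2-\gamma\varphi'}{\gamma-\alpha}.\tag{21}$$

We construct a trajectory first, and then a mapping $F_1$ satisfying (20) along it.

*A symmetric cycle.* By (19), there is $\bar\alpha\in(0,\gamma)$ with $\sigma^2(1-\bar\alpha/2)^2<\sigma^2-1$. For odd $N\ge3$, put $\zeta=-e^{i\pi/N}$ and $\nu=\bar\alpha/(1-\zeta)$. Then $\zeta^N=1$, and $\zeta^j$ is not real for $0<j<N$. Also $\operatorname{Re}\nu=\bar\alpha/2$, and $\nu\to\bar\alpha/2$ as $N\to\infty$. Fix $N$ such that $\sigma^2|1-\nu|^2<\sigma^2-1$, and define

$$x_k=(\sigma^2-1)\nu\zeta^k,\qquad\tilde x_k=(1-\nu)\zeta^k,\qquad\lambda_k=\sigma\nu(1-\nu)\zeta^k.\tag{22}$$

Then $(x_k,\lambda_k)=\nu d_k'$, so these sequences obey the correction step with step size $\bar\alpha$. Direct computation gives

$$\mu_0:=\langle\tilde x_k,\ x_k+\sigma\lambda_k-\tilde x_k\rangle=\Big(1-\frac{\bar\alpha}2\Big)\big(\sigma^2-1-\sigma^2|1-\nu|^2\big)>0,\tag{23}$$

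and $\varphi_k'=\frac{\bar\alpha}2\|d_k'\|^2-\mu_0$. Since $\gamma<2$, the right side of (21) with $\alpha=\bar\alpha$ is a constant $V>0$ on this cycle.

*Unequal step sizes.* We shall fix a small $\varepsilon_1>0$, then a small $\varepsilon_2>0$, and then a small $\omega_0\in(0,1]$. Let $0<\omega\le\omega_0$. Prescribe $\alpha_k=\bar\alpha+\varepsilon_2$ when $N$ divides $k$, and $\alpha_k=\bar\alpha$ otherwise. Put

$$\rho_k=\prod_{j<k}|1-\alpha_j\ell_\omega|.$$

Because $|1-\alpha\ell_\omega|^2=1-\alpha(2-\alpha)\omega^2/(1+\omega^2)$, we have $(1+\omega^2)^{-k/2}\le\rho_k\le1$. Call a sequence *self-similar* if shifting its index by $N$ multiplies it by $\rho_N$.

Keep $\lambda_0\ne0$ from (22), and redefine

$$\lambda_k=\rho_k\zeta^k\lambda_0,\qquad\tilde x_k=\frac{\lambda_k-\lambda_{k+1}}{\sigma\alpha_k}.$$

Let $(x_k)$ be the self-similar solution of

$$x_{k+1}=(1-\alpha_k)x_k-\alpha_k(\sigma^2-1)\tilde x_k.$$

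It exists and is unique, since $\prod_{k<N}|1-\alpha_k|<\rho_N$ for small $\omega$. For $k<N$, these data tend to (22) as $(\varepsilon_2,\omega)\to0$. The corresponding values $V_k$ of the right side of (21) tend to $V$.

Choose $s_0$ with $|\ell_\omega s_0|^2=V-\varepsilon_1^2$, and put $s_{k+1}=(1-\alpha_k\ell_\omega)s_k$. Choose a closed polygon $q_0=0,q_1,\dots,q_N=0$ in $\mathbb C$ with

$$|q_k-q_{k+1}|^2=\alpha_k^2\big(V_k-\rho_k^2(V-\varepsilon_1^2)\big),\qquad k<N.$$

Such a polygon exists, because its $N\ge3$ prescribed side lengths all tend to $\bar\alpha\varepsilon_1$. Extend $(q_k)$ self-similarly, and put $\tilde q_k=q_k-(q_k-q_{k+1})/\alpha_k$. The correction step and (21) now hold for every $k\ge0$.

*The mapping $F_1$.* Let $u_k=(\tilde x_k,\tilde q_k)$, and let $p_k$ be the value that (20) requires for $F_1(u_k)$. For $j,k<N$, consider the quadratic forms

$$\langle\tau_1u_j-\tau_2u_k,\ \tau_1p_j-\tau_2p_k\rangle-\mu\|\tau_1p_j-\tau_2p_k\|^2,\qquad(\tau_1,\tau_2)\in\mathbb R^2.$$

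For the cycle (22) with $q=\tilde q=0$ and a small $\mu>0$, each form is a positive multiple of $|\tau_1\zeta^j-\tau_2\zeta^k|^2$, by (23). It is thus positive definite for $j\ne k$, and a positive multiple of $(\tau_1-\tau_2)^2$ for $j=k$.

Both properties persist under small changes of the data. Our $q$-components are $O(\varepsilon_1)$, so both hold when $\varepsilon_1,\varepsilon_2,\omega_0$ are small enough. By self-similarity, all pairs $(u_k,p_k)$, together with $(0,0)$, satisfy (4). Theorem 1 now provides a Lipschitz monotone $F_1$ with $F_1(u_k)=p_k$ and $F_1(0)=0$. The constructed sequence $(w^k)$ is therefore a trajectory of the PDPCM, and $w^*=0$ is a solution.

*The average.* The number $\rho_k^{-1}\sum_{j<N}\sigma\tilde x_{k+j}$ depends only on $k$ modulo $N$. As $\omega\to0$, it tends to

$$\Theta=\lambda_0(1-\zeta)\sum_{j<N}\frac{\zeta^j}{\alpha_j}=\lambda_0(1-\zeta)\Big(\frac1{\bar\alpha+\varepsilon_2}-\frac1{\bar\alpha}\Big)\ne0.$$

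Decrease $\omega_0$ so that it is always within $|\Theta|/2$ of $\Theta$, and take $\omega=\omega_0/\sqrt t$. Then $\rho_k\ge\frac12$ for $k<t$, and hence

$$\Big|\sum_{j<N}\sum_{k<t}a_k\,\sigma\tilde x_{k+j}\Big|\ge\frac{|\Theta|}4.$$

For some $j<N$, the inner sum has modulus at least $|\Theta|/(4N)$. This is the constraint violation of the average when the method starts at $w^j$.

Finally, $\|w^j\|\le c_2/\omega$, where $c_2$ depends only on $\sigma$ and $\gamma$. Put $\vartheta=\omega/c_2$, replace $F_0$ by $\vartheta F_0(\cdot/\vartheta)$, and start at $\vartheta w^j$. The step sizes are unchanged, (A2) holds, and the violation is at least $\omega_0|\Theta|/(4Nc_2\sqrt t)$. Together with (3), this proves (a). ∎

**Remark 3.** For these matrices, equality in (1) gives $\sigma^2=\sqrt3$, so (19) holds for every $\gamma\in[1,2)$. The example thus lies within the hypotheses of [16]. For $\gamma=1$, the second condition in (19) reads $\sigma^2>4/3$. This is the known stability limit of related primal-dual methods with constant steps [1, 12].

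## 7. Conclusions

The constant $\sqrt3$ in the PDPCM can be lowered to any number above $3/4$, and no further. Near this threshold, the best constant in the ergodic $O(1/t)$ rate has order $\delta^{-1/2}$ for correction matrices of the form (10) with bounded condition number. It has order $\delta^{-1}$ for back substitution. For matrices of the form (10), a cutoff on the step size keeps the constant bounded. Under (19) with $H=M$, weights fixed in advance can lower the worst-case rate from $1/t$ to $1/\sqrt t$, however they are chosen.

We have not determined whether Theorem 3 is sharp for every $t$ when $\gamma<1$, or how prescribed weights behave when $\sigma^2\gamma(4-\gamma)\le4$.
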